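# A note on the Price of Nesting Enclosing Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hierarchies of ellipsoids over a rooted tree $T$ whose $n\ge2$ leaves carry ellipsoids in $\mathbb R^d$, $d\ge2$, where the ellipsoid of each node must contain those of its children. We ask how well all nodes can simultaneously approximate the Minimum Volume Enclosing Ellipsoid (MVEE) of the leaves below them. For fixed $d$ and every tree $T$, we show that the best volume ratio on worst-case inputs is $\Theta(\sigma^{(d-1)/2})$, where $\sigma\le1+\log_2n$ is the Strahler number of $T$. The ratio never exceeds $(C\log n)^{(d-1)/2}$ for an absolute constant $C$, whatever the depth of the tree or the eccentricity of the input. For $n\ge d^2$, nesting raises John's rounding factor from $d$ to $\Theta(d\sqrt{\log n})$ in the worst case. For $n$ unit discs in a row, the least total area of a nested hierarchy over any binary tree is $\Theta(n\log^{3/2}n)$, against $O(n\log n)$ without nesting.

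## 1 Introduction

We study how tight a bounding volume hierarchy of ellipsoids can be. Such hierarchies are the motivation that Jambawalikar and Kumar [5] give for their algorithm for the MVEE of a set of ellipsoids (see also [8, 15]). With that algorithm, one can enclose the children of each node in turn, from the leaves to the root.

Each such step is nearly optimal, but the errors multiply. One could instead give each node the MVEE of its own leaves, but then a child may stick out of its parent. This raises a question that does not depend on any algorithm: *how much volume must be given up for the ellipsoids to be nested?*

In this paper, we answer the question for every tree, up to a factor depending only on the dimension. The price is governed by the Strahler number $\sigma$, the number of levels in the largest complete binary tree embedded in $T$. In fixed dimension $d\ge2$ it is $\Theta(\sigma^{(d-1)/2})$. A complete binary tree therefore costs $\Theta(\sqrt{\log n})$ in the plane and $\Theta(\log n)$ in space. By comparison, the bottom-up construction can lose $(n/2d)^{d/2}$ on the same tree. We also prove a nested version of John's theorem [6], with a worst-case factor that is tight in both $d$ and $n$ for $n\ge d^2$.

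The closest earlier work on hierarchies concerns spheres. Agarwal, Guibas, Nguyen, Russel and Zhang [1] compared *layered* hierarchies, built bottom-up, with *wrapped* ones, which need not be nested. On balanced trees they found a worst-case gap of order $\sqrt{\log n}$ in the radius. Their lower bound concerns one construction, while those in Section 5 hold for every nested hierarchy.

Nested sequences of ellipsoids arise in streaming algorithms [10, 11, 14]. There the tree is a path, the input arrives online, and the guarantees depend logarithmically on an aspect ratio or on the size of the coordinates. The greedy MVEE update has an unbounded ratio in that setting [12]. Our problem is offline, and our bounds involve no numerical parameter of the input. We know of no earlier bounds for optimal nested ellipsoids on trees.

Section 2 formulates the problem and examines the bottom-up construction. Section 3 proves the upper bounds. Section 4 gives a simple algorithm for balanced trees, Section 5 proves the lower bounds, and Section 6 lists open problems.

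## 2 Hierarchies of Ellipsoids

### 2.1 Formulation

An ellipsoid is a set $\{x:(x-c)^TQ(x-c)\le1\}$ with $Q\succ0$. Its volume is $V_d\det Q^{-1/2}$, where $V_d$ is the volume of the unit ball. We write $h_K(\xi)=\max_{x\in K}\xi^Tx$. Throughout, $d\ge2$ and $m=d+1$.

Let $T$ be a rooted tree with $n$ leaves in which every internal node has at least two children. We write $v\le u$ if $v$ lies in the subtree of $u$, allowing $v=u$. An *input* assigns an ellipsoid to each leaf, with repetitions allowed. Let $S_v$ be the union of the input ellipsoids below $v$, and let $K_v$ be its convex hull.

A *hierarchy* is a family of ellipsoids $H_v\supseteq S_v$ with $H_v\subseteq H_u$ whenever $v\le u$. Its *loss* is
$$\max_v\ \frac{\operatorname{vol}H_v}{\operatorname{vol}\operatorname{MVEE}(S_v)}.$$
The *price of nesting* $\rho_d(T)$ is the supremum over inputs of the infimum of the loss over hierarchies.

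The *Strahler number* of a leaf is 1. That of an internal node is the maximum over its children, plus one if this maximum is attained at least twice. We denote the number of the root by $\sigma$. By induction, $\sigma\le1+\log_2n$.

We use the usual lifting $\hat x=(x,1)\in\mathbb R^m$. A polynomial $g(x)=\hat x^TL\hat x$ is *admissible at $v$* if $L\succeq0$ and $g\le1$ on $S_v$. We then also call $L$ admissible. The upper left $d\times d$ block of $L$ is denoted by $Q[g]$. Polynomials admissible at $v$ form a convex set and remain admissible at every node below $v$.

### 2.2 The Bottom-up Algorithm

A *bottom-up rule* assigns an ellipsoid $\Phi(I)$ to each binary tree with input, $I$. This ellipsoid must contain the input and the ellipsoids assigned to the two subtrees. Taking the MVEE of the two children is such a rule, and it commutes with invertible affine maps. That property alone forces a large loss.

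**Proposition 1** *Suppose that a bottom-up rule commutes with invertible affine maps, and let $n$ be a power of two. On some input for the complete binary tree with $n$ leaves, its loss is at least $(n/2d)^{d/2}$.*

*Proof.* We may assume $n\ge2d$. We use inputs centered at the origin, so $\Phi(I)$ is centered there too. Let $K$ be the convex hull of the input, and call $s=\max_{\xi\ne0}h_{\Phi(I)}(\xi)/h_K(\xi)$ the stretch of $I$.

Choose $\xi$ and $y\in\Phi(I)$ with $h_K(\xi)=1$ and $\xi^Ty=s$. Given a unit vector $e$, map $y$ to $se$, and map $\xi^\perp$ onto $e^\perp$ by an isomorphism of very small norm. The image $I_e$ has its input within any prescribed distance $\eta$ of the segment $[-e,e]$, while $se\in\Phi(I_e)$.

Join $I_{e_1}$ and $I_{e_2}$ under a new root, with ellipsoid $H$. By the parallelogram law,
$$h_H(e_1+e_2)^2+h_H(e_1-e_2)^2\ge4s^2.$$
The input has support at most $1+2\eta$ in both directions, so the new stretch is at least $\sqrt2s/(1+2\eta)$.

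Put $b=\lceil\log_2d\rceil$. Repeating this step with small $\eta$ gives an instance with $n/2^b$ leaves and stretch $s>\sqrt{n/2d}$. Join $2^b$ images of it, including $I_{e_1},\dots,I_{e_d}$, under a complete binary tree. The input lies in the ball of radius $1+\eta$. The root ellipsoid contains every $\pm se_i$, so its volume is at least $s^dV_d$ by Hadamard's inequality. Now take $\eta$ small. □

## 3 Extension of John's Theorem to Trees

We will construct admissible polynomials that increase down the tree and take their sublevel sets. Their existence is a semidefinite feasibility problem, whose dual is a flow of positive semidefinite matrices. The first two lemmas bound such flows. In these two lemmas, nodes may have a single child.

**Lemma 1** *Suppose that each node $v$ has positive semidefinite $m\times m$ matrices $W_v$, $D_v$ and $\Lambda_j$, $j\in J_v$, where the $J_v$ are disjoint finite sets. Assume that $D_v=0$ at the root and that*
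$$W_v+D_v=\sum_{j\in J_v}\Lambda_j+\sum_{w\text{ child of }v}D_w.\tag1$$
*Then there are matrices $U_{ju}$ such that*
$$\Lambda_j^{1/2}=\sum_{u\ge v}U_{ju}W_u^{1/2}\qquad(j\in J_v).\tag2$$
*For every node $c$, the numbers $\gamma_{vu}=(\sum_{j\in J_v}\|U_{ju}\|_F^2)^{1/2}$ satisfy:*

*(a) $\sum_{v\le c\le u}\gamma_{vu}^2\le m$.*

*(b) $\gamma_{vu}\le\alpha_v\beta_u$ for $v\le c\le u$, where $\alpha_v,\beta_u\ge0$ depend on $c$, and $\sum_{v\le c}\alpha_v^2\le m$, $\sum_{u\ge c}\beta_u^2\le m$.*

*Proof.* Let $G_v$ be the common value of the two sides of (1), and let $\Gamma_v$ be the pseudoinverse of $G_v^{1/2}$. If $0\preceq D\preceq G_v$, then
$$D^{1/2}\Gamma_vG_v^{1/2}=D^{1/2},\qquad D\Gamma_v^2D\preceq D.\tag3$$
With $p$ the parent of $v$ and $j\in J_v$, put
$$A_v=\Gamma_vD_v\Gamma_p,\qquad B_v=\Gamma_vW_v^{1/2},\qquad C_j=\Lambda_j^{1/2}\Gamma_v.$$
At the root, terms containing $A_v$ are omitted. The identity in (3) gives
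$$G_v^{1/2}=B_vW_v^{1/2}+A_vG_p^{1/2},\qquad\Lambda_j^{1/2}=C_jG_v^{1/2}.$$
Define $A_{vv}=I$ and $A_{vu}=A_vA_{pu}$ for $u>v$. Unwinding the recursion proves (2) with $U_{ju}=C_jA_{vu}B_u$.

The inequality in (3), together with (1), gives
$$B_vB_v^T+A_vA_v^T\preceq I,\qquad\sum_{j\in J_v}C_j^TC_j+\sum_{w\text{ child of }v}A_w^TA_w\preceq I.$$
By induction from the root and from the leaves, respectively,
$$X_c:=\sum_{u\ge c}A_{cu}B_uB_u^TA_{cu}^T\preceq I,\qquad Y_c:=\sum_{v\le c}\sum_{j\in J_v}A_{vc}^TC_j^TC_jA_{vc}\preceq I.$$
For $v\le c\le u$ we have $U_{ju}=(C_jA_{vc})(A_{cu}B_u)$. Hence the sum in (a) equals $\operatorname{tr}(X_cY_c)\le m$. For (b), take $\alpha_v^2=\sum_{j\in J_v}\|C_jA_{vc}\|_F^2$ and $\beta_u^2=\|A_{cu}B_u\|_F^2$. These sum to $\operatorname{tr}Y_c$ and $\operatorname{tr}X_c$. □

**Lemma 2** *In the setting of Lemma 1, let $b$ be a probability vector on the $N$ nodes, and put*
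$$F=\sum_v\Big(\sum_{u\ge v}\sqrt{b_u}\,\gamma_{vu}\Big)^2.$$
*Then $F\le2m(1+\ln2N)$. If no node has more than one child, then also $F\le4\pi^2m^2$.*

*Proof.* For weights $\mu$ on the nodes, write $\mu[v,u]=\sum_{v\le c\le u}\mu_c$. First take $\mu_c=b_c+1/N$, which has total weight 2. Comparison with $\int dt/t$ shows that, for each $v$,
$$\sum_{u\ge v}\frac{b_u}{\mu[v,u]}\le\sum_{u\ge v}\frac{\mu_u}{\mu[v,u]}\le1+\ln2N.$$
By the Cauchy–Schwarz inequality and (a),
$$\frac F{1+\ln2N}\le\sum_{v\le u}\mu[v,u]\gamma_{vu}^2=\sum_c\mu_c\sum_{v\le c\le u}\gamma_{vu}^2\le2m.$$

Now let the tree be a path. Choose a probability vector $a$ with $\sqrt F=\sum_{v\le u}\sqrt{a_vb_u}\,\gamma_{vu}$, and discard the terms with $a_vb_u=0$. Take $\mu=a+b$. Since $\mu[v,u]\ge a[v,c]+b[c,u]$ for $v\le c\le u$,
$$\sqrt F\le\sum_c\mu_c\sum_{v\le c\le u}\frac{\sqrt{a_vb_u}\,\gamma_{vu}}{a[v,c]+b[c,u]}.\tag4$$

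Fix $c$ and use (b). Let $\phi$ equal $\alpha_v/\sqrt{a_v}$ on the interval $(a[v,c]-a_v,\,a[v,c]]$ for each $v\le c$, and zero elsewhere. These intervals are disjoint because the tree is a path. Define $\psi$ in the same way from $\beta_u$, $b_u$ and $b[c,u]$. By Hilbert's inequality [4], the inner sum in (4) is at most
$$\int_0^\infty\!\!\int_0^\infty\frac{\phi(s)\psi(t)}{s+t}\,ds\,dt\le\pi\|\phi\|_2\|\psi\|_2\le\pi m.$$
Thus $\sqrt F\le2\pi m$. □

For the rest of the paper, set
$$\lambda=\min\{2\ln(11n),\ 40(d+1)\sigma\}.$$

**Lemma 3** *For every input there are polynomials $f_v$, admissible at $v$ and with $Q[f_v]\succ0$, such that $f_v\ge f_u$ on $\mathbb R^d$ whenever $v\le u$, and*
$$\operatorname{tr}\big(Q[f_v]^{-1}Q[g]\big)\le m\lambda\quad\text{for every }g\text{ admissible at }v.\tag5$$

*Proof.* Let $T'$ be either $T$ or a downward path in $T$, keeping the sets $S_v$ of $T$. Let $\kappa$ be the corresponding bound of Lemma 2. We claim that there are symmetric matrices $P_v$, $v\in T'$, with
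$$P_w\preceq P_v,\qquad P_v\succeq\hat x\hat x^T,\qquad\operatorname{tr}(P_vL)\le\kappa\tag6$$
for all children $w$ of $v$ in $T'$, all $x\in S_v$ and all $L$ admissible at $v$.

These constraints are closed. One point and one positive definite admissible $L$ at each node confine the unknowns to a compact set. So it suffices to satisfy any finite subfamily that includes these constraints and all the constraints $P_w\preceq P_v$. Let $x_j$, $j\in J_v$, be its points at $v$.

Replace $\kappa$ by a variable and minimize it. The minimum is attained by compactness. The program is strictly feasible, as large multiples of $I$ decreasing down the tree show. By semidefinite duality, its value is the maximum of
$$\sum_j\hat x_j^T\Lambda_j\hat x_j$$
over the solutions of (1) with $W_v=b_vL_v$. Here $b$ is a probability vector, and $L_v$ is a convex combination of the chosen admissible matrices at $v$. The matrices $D_w$ and $\Lambda_j$ are the multipliers of the first two constraints in (6).

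For $j\in J_v$ and $u\ge v$ we have $x_j\in S_u$, so $\|W_u^{1/2}\hat x_j\|\le\sqrt{b_u}$. By (2),
$$\|\Lambda_j^{1/2}\hat x_j\|\le\sum_{u\ge v}\sqrt{b_u}\,\|U_{ju}\|_F.$$
The triangle inequality in $\ell_2(J_v)$ now bounds the dual objective by $F\le\kappa$. This proves the claim.

Since $S_v$ has interior points, $P_v\succ0$. The polynomials $f_v(x)=\hat x^TP_v^{-1}\hat x$ are admissible and increase down $T'$. Block inversion gives $P_v\succeq\operatorname{diag}(Q[f_v]^{-1},0)$, so (5) holds with right side $\kappa$.

Taking $T'=T$, which has $N\le2n$ nodes, gives the bound $2m\ln(11n)$.

For the other bound, link each node to its child of the same Strahler number, if it has one. There is at most one such child. This partitions $T$ into downward paths, and the ancestors of any node meet at most $\sigma$ of them. Construct polynomials $f^\Pi$ on each path $\Pi$ separately, and set
$$f_v=\frac1\sigma\sum_\Pi f^\Pi_{v(\Pi)}.$$
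The sum is over paths containing a node $u\ge v$, and $v(\Pi)$ is the lowest such node. This polynomial is admissible at $v$. Passing to a child either increases one term or adds a nonnegative term. The term of the path through $v$ gives (5) with right side $4\pi^2m^2\sigma\le40m^2\sigma$. □

The sets $\{f_v\le1\}$ already form a hierarchy, but the volume bound they give has exponent $d/2$. The next lemma removes the loss along one axis.

**Lemma 4** *Let $f_v$ be admissible polynomials that increase down the tree, with $Q[f_v]\succ0$. Let $R_v\supseteq S_v$ be any ellipsoids. There is a hierarchy with $H_v\subseteq\{f_v\le4\}$ such that, in coordinates making $R_v$ a unit ball, the shortest semi-axis of $H_v$ is at most 16.*

*Proof.* We define admissible polynomials $g_v$ from the root down. Let $g$ be the one defined at the parent of $v$, with $g=0$ at the root. Let $\|y\|_*^2=y^TQ[f_v+g]y$, let $\delta$ be the diameter of $R_v$ in this norm, and choose $z\in S_v$. Set
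$$g_v(x)=\begin{cases}g(x)&\text{if }\delta\ge1/4,\\ \|x-z\|_*^2/\delta^2&\text{if }\delta<1/4,\end{cases}\qquad H_v=\{f_v+g_v\le4\}.\tag7$$
In both cases $g_v$ is admissible at $v$, so $H_v\supseteq S_v$. To show that $H_v$ lies in the ellipsoid of its parent, it suffices to show $f_v+g\le4$ on $H_v$.

*Case I:* $\delta\ge1/4$. This holds by definition.

*Case II:* $\delta<1/4$. Every $x\in H_v$ has $\|x-z\|_*\le2\delta<1/2$. The function $\sqrt{f_v+g}$ is 1-Lipschitz for $\|\cdot\|_*$ and is at most $\sqrt2$ at $z$. Its value at $x$ is therefore at most $\sqrt2+1/2<2$.

In both cases, $R_v$ has diameter at least $1/4$ in the norm of $Q[f_v+g_v]$. When $R_v$ is a unit ball, this matrix thus has an eigenvalue at least $1/64$. The corresponding semi-axis of $H_v$ is at most 16. □

We can now prove the upper bounds.

**Theorem 1** *For every tree and every input in $\mathbb R^d$, $d\ge2$, there is a hierarchy such that at each node $v$:*

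*(i) $\operatorname{vol}H_v\le16(12\lambda)^{(d-1)/2}\operatorname{vol}\operatorname{MVEE}(S_v)$.*

*(ii) $H_v$ lies in a translate of $2(d+1)\sqrt\lambda\,K_v$.*

*(iii) If $K_v$ is centrally symmetric, $H_v$ lies in a translate of $2\sqrt{(d+1)\lambda}\,K_v$.*

*Proof.* Apply Lemma 4 to the polynomials of Lemma 3, with $R_v=\operatorname{MVEE}(S_v)$. Fix $v$, and write $K=K_v$, $Q=Q[f_v]$ and $E=\{y:y^TQy\le1\}$. Then $H_v$ lies in a translate of $2E$.

(i) Make $R_v$ the unit ball. Taking $g(x)=\|x\|^2$ in (5) shows that the squared semi-axes of $H_v$ sum to at most $4m\lambda$. The shortest is at most 16. By the arithmetic–geometric mean inequality, the product of the others is at most $(4m\lambda/(d-1))^{(d-1)/2}$. Finally, $m\le3(d-1)$.

(ii) It suffices to fit a translate of $tE$ in $K$, where $t=1/(m\sqrt\lambda)$. The possible centers form the intersection of the halfspaces $\{z:\xi^Tz\le h_K(\xi)-t\,h_E(\xi)\}$. Suppose that this intersection is empty. Compactness, Helly's theorem and Farkas' lemma give vectors $\xi_1,\dots,\xi_m$ with
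$$\sum_i\xi_i=0,\qquad\sum_ih_K(\xi_i)<t\sum_ih_E(\xi_i).\tag8$$
They are not all zero and $K$ has an interior point, so we may scale them to have $\sum_ih_K(\xi_i)=1$.

The affine functions $h_K(\xi_i)-\xi_i^Tx$ are nonnegative on $K$ and sum to 1. The sum of their squares is therefore admissible, and (5) gives $\sum_ih_E(\xi_i)^2\le m\lambda$. Hence $\sum_ih_E(\xi_i)\le m\sqrt\lambda$, which contradicts (8).

(iii) Center $K$ at the origin. For each $\xi\ne0$, the polynomial $(\xi^Tx/h_K(\xi))^2$ is admissible. Thus (5) gives $h_E\le\sqrt{m\lambda}\,h_K$. □

**Remark:** For a single node, (6) with $\kappa=m$ follows from the Kiefer–Wolfowitz theorem [7]. The method of Lemmas 1 and 2 comes from linear systems theory. Time-invariant counterparts of the path estimate appear in Boyd and Doyle [2] and Nikolski [13]. Recently, Li and Zhou [9] combined semidefinite duality with a unitary realization to bound quadratic Lyapunov functions of a single stable matrix, obtaining estimates of the same two types as Lemma 2. Here the matrices vary from node to node and the flow branches.

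## 4 A Practical Variant

Theorem 1 is an existence result. On a shallow tree, Lemma 3 can be replaced by an average over ancestors. Averages of quadratics are also used in [3] to keep errors from accumulating in a data structure for enclosing balls.

**Algorithm 1** Top-down nesting

**Require:** A tree of height $\ell$, an input, and $\epsilon\in(0,1]$.

1. For each node $v$, compute an ellipsoid $R_v\supseteq S_v$ of volume at most $(1+\epsilon)\operatorname{vol}\operatorname{MVEE}(S_v)$. Write it as $\{q_v\le1\}$, with $q_v(x)=(x-c_v)^TQ_v(x-c_v)$.
2. From the root down, compute $f_v=\frac1{\ell+1}\sum_{u\ge v}q_u$.
3. From the root down, compute $g_v$ and $H_v$ by (7).

**Theorem 2** *Algorithm 1 returns a hierarchy of loss at most $16(1+\epsilon)(4\ell+4)^{(d-1)/2}$.*

*Proof.* The $f_v$ satisfy the hypotheses of Lemma 4. Since $f_v\ge q_v/(\ell+1)$, every semi-axis of $H_v$ is at most $2\sqrt{\ell+1}$ when $R_v$ is a unit ball. The shortest is at most 16. □

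Each input ellipsoid takes part in at most $\ell+1$ calls in step 1. Steps 2 and 3 need $O(d^3)$ operations and one $d\times d$ eigenvalue computation per node. For fixed $d$ and $\epsilon$, the algorithm of [5] takes linear time in its augmented real number model. In that model, a complete binary tree therefore takes $O(n\log n)$ time in total. On this tree $\sigma=\ell+1$, so Theorem 3 below shows that the worst-case loss has optimal order.

## 5 Lower Bound Results

All our lower bounds use a martingale argument. The average of a convex quadratic over several points exceeds its value at their mean, and nesting makes these excesses add up along a random path.

### 5.1 A Prescribed Tree

Let $k\ge1$, and consider the complete $2k$-ary tree of height $\ell\ge1$, with leaves at height 0. Give the root the label $0\in\mathbb R^k$. Give the children of a node $v$ of height $j$ the labels $\theta_v\pm2^{j-1}e_i$, $1\le i\le k$. A leaf with label $\theta$ carries the ellipsoid
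$$\{(t,y)\in\mathbb R\times\mathbb R^k:\ t^2+\|y-t\theta\|^2\le1\}.$$
The labels below $v$ are within $2^j-1$ of $\theta_v$, so
$$|t|\le1,\qquad\|y-t\theta_v\|\le2^j\qquad\text{on }S_v.\tag9$$

**Lemma 5** *Take any hierarchy for this input. Let $Q_v$ be the matrix of $H_v$, and let $Q'_v$ be its $k\times k$ block for the variables $y$. Then $\det Q_v\le\det Q'_v$. If $j$ is uniform in $\{1,\dots,\ell\}$ and $v$ is a uniform node of height $j$, then*
$$\mathbb E\big[4^j\operatorname{tr}Q'_v/k\big]\le4/\ell.$$

*Proof.* Put $F_v(x)=x^TQ_vx$. The sets $\{F_v\le1\}=\frac12(H_v-H_v)$ are nested and contain the symmetric sets $K_v$. The point $(1,\theta_v)$ is the mean of the corresponding points of the leaves below $v$, so it lies in $K_v$. Thus $\tau_v:=F_v(1,\theta_v)\in[0,1]$. By the Schur complement formula,
$$\det Q_v/\det Q'_v=\min_\theta F_v(1,\theta)\le1.$$
For each child $w$ of $v$ we have $\tau_w\ge F_v(1,\theta_w)$. The average of $\tau_w$ over the children is therefore at least $\tau_v+4^{j-1}\operatorname{tr}Q'_v/k$. Sum this inequality along a uniformly random path from the root to a leaf. □

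**Theorem 3** *For every tree $T$ and every $d\ge2$,*
$$\Big(\frac\sigma{96\log_2d}\Big)^{(d-1)/2}\le\rho_d(T)\le16\big(\min\{24\ln(11n),\,480(d+1)\sigma\}\big)^{(d-1)/2}.$$
*In particular, $\rho_d(T)=\Theta(\sigma^{(d-1)/2})$ for fixed $d$.*

*Proof.* The upper bound is Theorem 1(i). For the lower bound, take $k=d-1$ above. By Lemma 5 and the arithmetic–geometric mean inequality, some node $v$, of height $j$, has
$$\operatorname{vol}H_v\ge V_d\,2^{jk}(\ell/4)^{k/2}.$$
By (9), $S_v$ lies in $\{t^2+4^{-j}\|y-t\theta_v\|^2\le2\}$, which has volume $V_d\,2^{jk}2^{d/2}$. As $d\le2k$, the loss is at least $(\ell/16)^{k/2}$.

We now embed this example in $T$. Let $b=\lceil\log_22k\rceil\le3\log_2d$. We may assume $\sigma\ge2b$, since otherwise the claimed bound is below 1.

A lowest node of Strahler number $s\ge2$ has two children of number $s-1$. By induction, some set of nodes of $T$ forms a complete binary tree of height $\sigma-1$ under $\le$, with leaves that are leaves of $T$. Keep every $b$-th level, starting from the leaves, and retain $2k$ successors of each node. This yields a complete $2k$-ary tree of height $\ell=\lfloor(\sigma-1)/b\rfloor\ge\sigma/2b$.

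Place the example on these selected nodes. Give each remaining leaf a copy of an ellipsoid of the example lying below its lowest selected ancestor, or any ellipsoid if it has no such ancestor. This leaves $S_v$ unchanged at every selected node. Every hierarchy on $T$ thus has loss at least $(\sigma/32b)^{k/2}$. □

The rounding factors of Theorem 1 are tight up to absolute constants.

**Theorem 4** *Let $d\ge2$ and $n\ge d^2$. There are a tree with at most $n$ leaves and an input for which the following holds. If each $H_v$ of a hierarchy lies in a translate of $RK_v$, then $R\ge d\sqrt{\log_2n}/23$. There is also such an example with all input ellipsoids centered at the origin and $R\ge\sqrt{d\log_2n}/12$.*

*Proof.* Let $r=\lfloor(d+1)/3\rfloor$ in the general case and $r=\lfloor d/2\rfloor$ in the centered case. Then $d/4\le r\le d/2$, and $\ell:=\lfloor\log_2(n/r)\rfloor\ge\frac12\log_2n$.

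Choose planes $\Pi_1,\dots,\Pi_r$ and affine functions $t_i,y_i$ that are coordinates on $\Pi_i$ and vanish on the other planes. In the general case, use the planes through $r$ disjoint triples of an affinely independent set. In the centered case, use coordinate planes.

Put a copy of the example with $k=1$ in each plane. When $r>1$, give each leaf of the binary tree $r$ children, carrying its $r$ ellipses. Thicken each ellipse very slightly to a full-dimensional ellipsoid with the same center.

For a node $v$ of height $j$ in the binary tree, put $\xi_i=2^{-j}(y_i-\theta_vt_i)$. Let $w_i$ be half the length of the interval $\xi_i(H_v)$. The sections $H_v\cap\Pi_i$ form a planar hierarchy, and in the notation of Lemma 5 for that hierarchy, $w_i\ge(4^jQ'_v)^{-1/2}$. Jensen's inequality gives $\mathbb Ew_i\ge\sqrt\ell/2$. Hence some node $v$ has
$$\sum_iw_i\ge r\sqrt\ell/2.$$

*Case I: the general example.* There are affine functions $s_i$ summing to 1, with $s_i=1$ on $\Pi_i$ and $s_i=0$ on the other planes. For a sufficiently small thickening, (9) gives $|\xi_i|\le s_i+1/r$ on $K_v$. The body $K_v$ contains a translate of $H_v/R$, say with center $z$. Evaluating at the two opposite points of this translate where $\xi_i$ is extreme gives $w_i/R\le s_i(z)+1/r$. Summing over $i$ gives $R\ge r\sqrt\ell/4$.

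*Case II: the centered example.* For a sufficiently small thickening, $\sum_i|\xi_i|\le2$ on $K_v$. The squared half-width of an ellipsoid is a quadratic form in the direction. For some choice of signs, the half-width of $H_v$ along $\sum_i\pm\xi_i$ is therefore at least $(\sum_iw_i^2)^{1/2}\ge\sqrt{r\ell}/2$. Thus $R\ge\sqrt{r\ell}/4$.

Substituting the bounds on $r$ and $\ell$ finishes the proof. □

### 5.2 A Freely Chosen Tree

The examples so far use eccentric, overlapping ellipsoids and a prescribed tree. In the plane, none of these features is needed, and the loss appears in the total area.

**Theorem 5** *Consider the $n\ge2$ unit discs centered at $(2i,0)$, $1\le i\le n$. For every binary tree with these discs as its leaves, in any order, every hierarchy has total area at least $0.3\,n(\log_2n)^{3/2}$. For a balanced tree on consecutive runs of discs, the MVEEs have total area $O(n\log n)$, and some hierarchy has total area $O(n\log^{3/2}n)$.*

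*Proof.* A run of $k$ discs lies in a $2k\times2$ rectangle, hence in an ellipse of area $2\pi k$. With Theorem 1, this proves the last sentence.

For the lower bound, we may assume that the ellipse at each leaf is its disc. Let $n_v$ be the number of leaves below $v$, and let $\theta_v$ be the mean abscissa of their centers. For the children $w$ of $v$, put $p_w=n_w/n_v$ and $\Delta_v=\sum_wp_w(\theta_w-\theta_v)^2$. At leaves, put $\Delta_v=0$.

The squared half-length of the vertical chord of $H_v$ at abscissa $x$ has the form
$$\phi_v(x)=b_v^2\big(1-(x-c_v)^2/a_v^2\big).$$
The area of $H_v$ is $\pi\alpha_v$, where $\alpha_v=a_vb_v$. By convexity of $H_v$, the value $\psi_v=\phi_v(\theta_v)$ lies in $[1,b_v^2]$. Nesting gives
$$\sum_wp_w\psi_w\le\sum_wp_w\phi_v(\theta_w)=\psi_v-\frac{b_v^2\Delta_v}{a_v^2}\le\psi_v\Big(1-\frac{\Delta_v}{a_v^2}\Big).$$
By Jensen's inequality, $\sum_wp_w/\psi_w\ge1/\psi_v+\Delta_v/\alpha_v^2$. Multiplying by $n_v$ and summing over the internal nodes, we obtain
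$$\sum_vn_v\Delta_v/\alpha_v^2\le n.\tag{10}$$

Let $L=\lceil\log_2n\rceil$. For $t=0,\dots,L-1$, the maximal nodes with $\alpha_v\le2^t$ partition the leaves, say into $N_t$ parts. The sum of the squared deviations of the abscissae from the means of their parts is
$$Z_t=\sum_{v:\ \alpha_v\le2^t}n_v\Delta_v.$$
A part with $k$ leaves contributes at least $(k^3-k)/3$, since the centers are at least 2 apart. By convexity, $Z_t\ge(n^3/N_t^2-n)/3$.

On the other hand, (10) gives $\sum_t4^{-t}Z_t\le4n/3$. With $x_t=2^tN_t/n$, it follows that $\sum_tx_t^{-2}\le4+4/3<6$. Hölder's inequality now yields $\sum_tx_t\ge L^{3/2}/\sqrt6$.

The root has $\alpha_v\ge n>2^t$. So each of the $N_t$ maximal nodes has a parent $u$ with $\alpha_u>2^t$, and each parent has two children. Therefore
$$n\sum_tx_t=\sum_t2^tN_t\le2\sum_u\ \sum_{t:\ 2^t<\alpha_u}2^t\le4\sum_u\alpha_u.$$
The total area is at least $\pi nL^{3/2}/(4\sqrt6)>0.3\,nL^{3/2}$. □

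## 6 Future Work

The two bounds in Theorem 3 differ in their dependence on $d$, and the exact joint dependence on $d$ and $T$ remains open. Algorithm 1 is guaranteed to have optimal order only when the height is $O(\sigma)$, and a near-linear-time algorithm for all trees would be of interest. We have not implemented it, and its constants would need to be reduced for use on small inputs. Finally, when $d\ge3$ and the binary tree may be chosen freely, we do not know whether nesting can still increase the least total volume by a factor of order $(\log n)^{(d-1)/2}$.

## References

[1] P. K. Agarwal, L. Guibas, A. Nguyen, D. Russel, and L. Zhang. Collision detection for deforming necklaces. *Computational Geometry: Theory and Applications*, 28:137–163, 2004.

[2] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[3] J. Giliberti, M. Hajiaghayi, and M. Monemizadeh. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054.

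[4] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, Chapter IX. Cambridge University Press, second edition, 1952.

[5] S. Jambawalikar and P. Kumar. A note on approximate minimum volume enclosing ellipsoid of ellipsoids. In *International Conference on Computational Sciences and Its Applications*, 2008.

[6] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

[7] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[8] P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126:1–21, 2005.

[9] X. Li and B. Zhou. Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172.

[10] Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. In *COLT*, 2022.

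[11] Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Near-optimal streaming ellipsoidal rounding for general convex polytopes. In *STOC*, 2024. arXiv:2311.09460.

[12] A. Mukhopadhyay, A. Sarker, and T. Switzer. Approximate ellipsoid in the streaming model. In *COCOA*, 2010.

[13] N. Nikolski. Condition numbers of large matrices, and analytic capacities. *St. Petersburg Mathematical Journal*, 17:641–682, 2006.

[14] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.

[15] E. A. Yıldırım. On the minimum volume covering ellipsoid of ellipsoids. *SIAM Journal on Optimization*, 17:621–641, 2006.
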